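# THE NUMBER OF FACTORIZATIONS NEEDED FOR AN OPTIMAL LOCALLY CONSTRAINED STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic model is usually minimized over an ellipsoid by factoring shifted Hessians $H+\alpha I$ and solving systems with the factors. This paper determines how factorizations trade against solves, in exact arithmetic and with each factorization used as a black box. With a fixed number $F$ of factorizations, a problem of unit scale can be solved to accuracy $\epsilon$, with high probability, using $\epsilon^{-1/(2F+2)}$ solves and products with $H$, up to a logarithmic factor. For positive semidefinite $H$, a deterministic algorithm attains the exponent $1/(2^{F+2}-2)$. Both exponents are optimal once the dimension exceeds a fixed power of $1/\epsilon$: the first among algorithms that fail with probability at most $1/2$, the second among those that fail with probability at most $2^{-F-2}$. The first algorithm rests on a strengthening of Gay's theorem on the special ("hard") case.

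AMS(MOS) Subject Classifications: 90C30, 65K05, 68Q17

Key Words: Trust region, negative curvature, hard case, oracle complexity

## SIGNIFICANCE AND EXPLANATION

Many minimization codes spend most of their time factoring matrices. Solving one more system with a factorization already in hand is far cheaper than computing a new one. It is therefore natural to ask how many factorizations a step requires if extra solves are allowed. We answer this for large problems and for methods that use factorizations as black boxes. The answer depends sharply on curvature. In the worst case, and with the same moderate budget of solves, the number of factorizations needed for a convex model is only about the logarithm of the number needed for a nonconvex one.

## 1. Introduction

A trust-region method chooses its next step by minimizing a model

$$\varphi(s)=g^Ts+\tfrac12 s^THs \tag{1.1}$$

over an ellipsoid $\{s\in\mathbb R^n:\|Ds\|\le\delta\}$. Here $H$ is symmetric, $D$ is nonsingular, $g\neq0$, and $\|\cdot\|$ is the Euclidean norm. Following Gay [Gay79], we call a minimizer $s^*$ an optimal locally constrained (OLC) step, and we write $\varphi^*=\varphi(s^*)$. After changing variables and dividing $\varphi$ by a known bound on its coefficients, we may assume

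$$D=I,\qquad \delta=1,\qquad \|H\|\le1,\qquad 0<\|g\|\le1. \tag{1.2}$$

For $0<\epsilon\le\frac12$, an *$\epsilon$-step* is an $s$ with $\|s\|\le1$ and $\varphi(s)\le\varphi^*+\epsilon$. Since $\varphi^*\le\varphi(-g)\le-\|g\|^2/2$, the absolute tolerance $\epsilon\|g\|^2/4$ gives the relative accuracy $\epsilon$ sought in [Gay79]. We write $\lambda_1$ for the least eigenvalue of $H$. The letters $C$ and $c$ denote positive absolute constants whose values may change from place to place.

We consider algorithms that know $g$ and reach $H$ through two operations.

* A *factorization* takes a real $\alpha$ and reports the inertia of $H+\alpha I$.
* A *vector operation* takes a vector $v$ and returns $Hv$. For an $\alpha$ already factored, it may instead return $(H+\alpha I)^{-1}v$, if the inverse exists, or the projection of $v$ on the negative eigenspace of $H+\alpha I$.

An *$(F,S)$-algorithm* uses at most $F$ factorizations and $S$ vector operations. Its choices may be adaptive and random, and all other computation is exact and free. It cannot read the entries of $H$ or of its factors. Our own algorithms factor only positive definite matrices and never use the projection. We allow more in order to strengthen the lower bounds.

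The difficult situation is the special case, in which $H+\alpha^*I$ is singular or nearly so at the optimal multiplier $\alpha^*$. Theorem 3.2 of [Gay79] treats it through the following estimate. If a shift $\alpha$ exceeds $-\lambda_1$ by at most $\theta$ and gives a short step, then adding an approximate eigenvector leaves an error of order $\theta$. Moré and Sorensen [MorS83] sharpened the resulting test, but their guarantee is also proportional to $\theta$. Bringing $\theta$ down to $\epsilon$ by bisection takes about $\log_2(1/\epsilon)$ factorizations.

Section 2 recalls the characterization of $s^*$. In §3 we show that the same factorization, with $k$ solves, gives an error of order $\theta/k^2$ up to logarithms, and locates $\alpha^*$ equally well. In §4 we deduce that $F$ factorizations and

$$S\le C(F+1)\,\epsilon^{-1/(2F+2)}\log\frac{n}{p\epsilon} \tag{1.3}$$

vector operations give an $\epsilon$-step with probability at least $1-p$. For positive semidefinite $H$, a deterministic algorithm needs only

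$$S\le C(F+1)\,\epsilon^{-1/N}\log\frac1\epsilon,\qquad N=2^{F+2}-2. \tag{1.4}$$

In §5 we construct matrices whose spectra can be uncovered only one scale per factorization. In §6 we use them to show that neither exponent can be lowered when $n\ge\epsilon^{-C}$. For (1.3) this covers all algorithms with failure probability at most $1/2$, and for (1.4) all with failure probability at most $2^{-F-2}$.

Earlier work deals mainly with the two ends of this trade-off. Gould, Robinson, and Thorne [GouRT10] obtain fast local convergence by refactoring at each iteration. Ye [Ye92] obtains a $\log\log(1/\epsilon)$ dependence with $O(n^3)$ operations on the entries of $H$ per iteration, which is outside our model. For $F=0$ there is the Lanczos method of [GouLRT99], and the exponent $1/2$ is known [HazK16], [CarD18], [BraHSW20]. Al Daas and Gould [AlDG25] compute steps from an extended Krylov space built with a single factorization.

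Our algorithms combine familiar ideas: inverted Krylov spaces [EriR80], random starting vectors [KucW92], [CarD18], shifts that approach the spectrum [GarHJ16], and bisection on a logarithmic scale (see, e.g., [CarHJ22]). The lower bounds follow a plan that Chewi et al. [CheDL24] used for products alone: reduce to random Krylov vectors, match spectral moments, and replace Wishart matrices by Gaussian ones. To our knowledge, the optimal exponents for $F\ge1$ are new, as is the nested construction that handles adaptively chosen shifts.

## 2. Characterizing Nearly Optimal Steps

Our starting point is the following result of Gay [Gay79], also proved by Sorensen [Sor82].

**Theorem 2.1:** A vector $s^*$ with $\|s^*\|\le1$ is an OLC step if and only if there is an $\alpha^*\ge0$ such that $H+\alpha^*I$ is positive semidefinite, $(H+\alpha^*I)s^*=-g$, and $\alpha^*(1-\|s^*\|)=0$. For $g\ne0$, this $\alpha^*$ is unique.

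Under (1.2) we have $\alpha^*\le2$, because $\alpha^*>0$ implies $\alpha^*-1\le\|(H+\alpha^*I)s^*\|\le1$.

Let $\beta\ge0$ make $H+\beta I$ positive definite. Put $\|y\|_\beta^2=y^T(H+\beta I)y$ and

$$s(\beta)=-(H+\beta I)^{-1}g=(H+\beta I)^{-1}(H+\alpha^*I)s^*. \tag{2.1}$$

The last expression shows that $\|s(\beta)\|\le1$ if and only if $\alpha^*\le\beta$. We also have, as in [MorS83],

$$\varphi(y)+\tfrac12\beta(\|y\|^2-1)-\tfrac12\|y-s(\beta)\|_\beta^2\le\varphi^*\qquad\text{for all }y. \tag{2.2}$$

Indeed, the left side does not depend on $y$, and it is at most $\varphi^*$ at $y=s^*$.

Now restrict the problem to a subspace $\mathcal K$ containing $g$. Let $\hat s$ and $\hat\alpha$ be an OLC step and the multiplier of the restricted problem. Let $y(\beta)$ minimize $\varphi(y)+\frac12\beta\|y\|^2$ on $\mathcal K$; equivalently, it is the point of $\mathcal K$ nearest to $s(\beta)$ in $\|\cdot\|_\beta$. Theorem 2.1, applied in $\mathcal K$, gives

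$$\|y(\beta)\|\le1\iff\hat\alpha\le\beta, \tag{2.3a}$$

$$\varphi(\hat s)\le\varphi(y)+\tfrac12\hat\alpha(\|y\|^2-1)\qquad\text{for all }y\in\mathcal K. \tag{2.3b}$$

Suppose $\mathcal K$ contains $g,Pg,\dots,P^kg$, where either $P=H$ or $P=(H+\alpha I)^{-1}$ with $H+\alpha I$ positive definite. Let $\kappa$ be the condition number of $H+\beta I$ in the first case and of $P(H+\beta I)$ in the second. In the second case $P(H+\beta I)=I+(\beta-\alpha)P$. Thus $\mathcal K$ contains the $k$-th conjugate gradient iterate for $s(\beta)$, preconditioned by $P$ in the second case. The standard error bound [Saa03, §§6.11, 9.2] yields

$$\|y(\beta)-s(\beta)\|_\beta\le2e^{-2k/\sqrt\kappa}\,\|s(\beta)\|_\beta. \tag{2.4}$$

## 3. Near Singularity with One Factorization

Let $0<\Delta\le\theta\le1$. We treat two situations together:

* (A) $H+\alpha I$ is positive definite, $\alpha^*\le\alpha\le\alpha^*+\theta$, and $P=(H+\alpha I)^{-1}$;
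* (B) $\theta=1$ and $P=H$.

Let $u$ be a unit eigenvector for $\lambda_1$, and let $z$ be a unit vector with $|u^Tz|\ge\gamma>0$. With a sufficiently large $C$, take

$$\mathcal K=\operatorname{span}\{P^jg,\;P^jz:0\le j\le k\},\qquad k\ge C\sqrt{\theta/\Delta}\,\log\frac{2}{\gamma\Delta}. \tag{3.1}$$

Forming $\mathcal K$ and the restricted problem takes at most $4k+2$ vector operations.

**Lemma 3.1:** (i) Suppose $\beta\ge0$, $\lambda_1+\beta\ge\Delta$, $|\beta-\alpha^*|\le\Delta$, and, in case (A), $\beta\le\alpha$. Then $\|y(\beta)-s(\beta)\|_\beta\le\Delta^{3/2}/4$, and hence $\|y(\beta)-s(\beta)\|\le\Delta/4$.

(ii) If $\lambda_1+\alpha^*\le2\Delta$, then $\mathcal K$ contains a unit vector $v$ with $v^THv\le\lambda_1+\Delta$.

**Proof:** (i) In case (A), the eigenvalues of $(H+\alpha I)(H+\beta I)^{-1}$ lie in $[1,1+2\theta/\Delta]$. In case (B), those of $H+\beta I$ lie in $[\Delta,4]$. So $\kappa\le4\theta/\Delta$ in both cases. Since $\|s(\beta)\|_\beta\le\Delta^{-1/2}$, the claim follows from (2.4) and (3.1).

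(ii) In case (A), put $t(\lambda)=(\lambda_1+\alpha)/(\lambda+\alpha)$ and note that $\lambda_1+\alpha\le3\theta$. In case (B), put $t(\lambda)=1-(\lambda-\lambda_1)/2$. Let $\xi=1+\Delta/(6\theta)$. Then $t(\lambda_1)=1$, and $0\le\xi t(\lambda)\le1$ at every eigenvalue $\lambda\ge\lambda_1+\Delta/2$.

Let $T_k$ be the Chebyshev polynomial and put $w=T_k(\xi t(H))z\in\mathcal K$. The component of $w$ belonging to those eigenvalues has norm at most 1, whereas

$$\|w\|\ge\gamma T_k(\xi)\ge\tfrac12\gamma\bigl(1+\sqrt{\Delta/(3\theta)}\bigr)^k\ge2\Delta^{-1/2}.$$

The Rayleigh quotient of $w$ is therefore at most $\lambda_1+\Delta/2+2/\|w\|^2\le\lambda_1+\Delta$. ■

We can now replace an error of order $\theta$ by one of order $\Delta$.

**Theorem 3.2:** Assume (1.2), either (A) or (B), and (3.1). Then

$$\varphi(\hat s)\le\varphi^*+3\Delta\qquad\text{and}\qquad\alpha^*-3\Delta\le\hat\alpha\le\alpha^*+\Delta. \tag{3.2}$$

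**Proof:** We first bound $\hat\alpha$ from below, and may assume $\alpha^*>\Delta$, so that $\|s^*\|=1$. If $\lambda_1+\alpha^*\le2\Delta$, then Lemma 3.1(ii) and the semidefiniteness of $H+\hat\alpha I$ on $\mathcal K$ give $\hat\alpha\ge-\lambda_1-\Delta\ge\alpha^*-3\Delta$. Otherwise take $\beta=\alpha^*-\Delta$. The eigenvalues of $H+\beta I$ lie in $[\Delta,3]$, so (2.1) gives $\|s(\beta)\|\ge1+\Delta/3$. By Lemma 3.1(i), $\|y(\beta)\|>1$, and (2.3a) gives $\hat\alpha>\alpha^*-\Delta$.

Next let $\beta=\min\{\alpha,\alpha^*+\Delta\}$ in case (A) and $\beta=\alpha^*+\Delta$ in case (B). If $\beta=\alpha^*+\Delta$, then (2.1) gives $\|s(\beta)\|\le3/(3+\Delta)\le1-\Delta/4$, and Lemma 3.1(i) applies. If $\beta=\alpha$, then $y(\beta)=s(\beta)$, which has norm at most 1. Either way, $y=y(\beta)$ satisfies

$$\|y\|\le1,\qquad\|y-s(\beta)\|_\beta\le\Delta^{3/2}/4.$$

Hence $\hat\alpha\le\beta\le\alpha^*+\Delta$ by (2.3a). Finally, (2.3b) and (2.2) give

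$$\varphi(\hat s)-\varphi^*\le\tfrac12\|y-s(\beta)\|_\beta^2+\tfrac12(\beta-\hat\alpha)(1-\|y\|^2)\le\Delta^3/32+2\Delta\le3\Delta.\quad■$$

The shift in Theorem 3.2 of [Gay79] satisfies $\alpha^*\le\alpha\le-\lambda_1+\theta$, so it falls under (A) when $\theta\le1$. If the approximate eigenvector used there comes from at most $k$ inverse iterations started at $z$, then the step constructed there lies in $\mathcal K$, and $\hat s$ is at least as good. Case (A) also requires no decision about whether the special case has occurred.

## 4. Choosing the Shifts

The estimate of $\alpha^*$ in (3.2) tells us where to factor next. Fix $F\ge0$ and $p\in(0,1)$, and put $\Delta_j=\epsilon^{(j+1)/(F+1)}/8$.

**Algorithm 4.1:**

1. Draw $z$ uniformly from the unit sphere and set $\gamma=p/\sqrt n$.
2. For $j=0,1,\dots,F$:
   * If $j=0$, set $P=H$ and $\theta=1$.
   * If $j>0$, factor at $\alpha=\hat\alpha+4\Delta_{j-1}$, and set $P=(H+\alpha I)^{-1}$ and $\theta=5\Delta_{j-1}$. (Stop with failure if $H+\alpha I$ is not positive definite.)
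   * Form $\mathcal K$ from (3.1), with $\Delta=\Delta_j$ and the least permitted $k$, and compute new values of $\hat s$ and $\hat\alpha$.
3. Return $\hat s$.

**Theorem 4.2:** Under (1.2), Algorithm 4.1 is an $(F,S)$-algorithm with $S$ as in (1.3). It returns an $\epsilon$-step with probability at least $1-p$.

**Proof:** A uniform unit vector satisfies $|u^Tz|\ge p/\sqrt n$ with probability at least $1-p$. Assume this holds. Stage 0 is in case (B). If (3.2) holds at stage $j-1$, the next shift lies in $[\alpha^*+\Delta_{j-1},\alpha^*+5\Delta_{j-1}]$, so stage $j$ is in case (A). By induction the final error is at most $3\Delta_F\le\epsilon$. Every stage has $\theta/\Delta\le8\epsilon^{-1/(F+1)}$, which gives (1.3). ■

When $H$ is positive semidefinite, we need only find the order of magnitude of $\alpha^*$. With $N$ as in (1.4), put

$$R=\epsilon^{-2/N},\qquad b_{-1}=1,\qquad b_i=R^{-2i-1}\quad(0\le i<2^F).$$

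The *cells* $[b_i,b_{i-1}]$ cover $[\epsilon,1]$. To *visit* cell $i$, take $P=H$ if $i=0$ and $P=(H+R^{-2i}I)^{-1}$ otherwise. Then form $\mathcal K=\operatorname{span}\{P^jg:0\le j\le k\}$ with $k=\lceil\sqrt{2R}\log(2/\epsilon)\rceil$.

The visit answers "larger" if $\|y(b_{i-1})\|>1$ and "smaller" if $\|y(b_i)\|<1$. Otherwise some $\beta$ in the cell has $\|y(\beta)\|=1$, and the algorithm stops at once and returns this $y(\beta)$. Cell 0 cannot answer "larger", since $\|y(1)\|\le\|g\|\le1$.

**Algorithm 4.3:**

1. Visit cell 0. Set $i=0$ and $i'=2^F$.
2. While $i'-i>1$, visit cell $(i+i')/2$. Assign this index to $i$ if the answer is "smaller" and to $i'$ if it is "larger".
3. If $i'=2^F$, return the vector $y(\epsilon)$ of cell $i$.
4. Otherwise cells $i$ and $i'$ supply two vectors $y(b_i)$, one of norm below 1 and one of norm above 1. Return the point of norm 1 on the segment joining them.

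**Theorem 4.4:** Under (1.2) with $H$ positive semidefinite, Algorithm 4.3 is an $(F,S)$-algorithm with $S$ as in (1.4), and it always returns an $\epsilon$-step.

**Proof:** Step 2 makes at most $F$ visits, which gives the operation counts. For every $\beta$ in a visited cell we have $\kappa\le2R$ and $\|s(\beta)\|_\beta^2\le1/\epsilon$. So (2.4) gives $\|y(\beta)-s(\beta)\|_\beta^2\le\epsilon$. The convex combination in step 4 preserves this bound. Thus the returned vector $y$ satisfies, for some $\beta$,

$$\|y\|\le1,\qquad\|y-s(\beta)\|_\beta^2\le\epsilon,\qquad\beta(1-\|y\|^2)\le\epsilon.$$

Now (2.2) gives $\varphi(y)\le\varphi^*+\epsilon$. ■

## 5. Hiding Eigenvalues

We shall conceal part of a spectrum by adjusting the multiplicities of nearby eigenvalues. The concealment lasts until the algorithm factors close to that part. Nesting the construction then forces one factorization per level.

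Fix an integer $K\ge1$ and put $q=4K^2$. A *block* consists of an interval $\mathcal I$, a grid $G\subset\mathcal I$, a zone $Z\supset\mathcal I$, and a function space $\mathcal L$. There are two kinds; in both, $i$ runs from 1 to $q$.

* **First kind:** $\mathcal I=[a,a+\ell]$, $G=\{a+\ell i/q\}$, and $Z=\{\lambda:|\lambda-a|<4\ell\}$. Here $\mathcal L$ consists of the polynomials of degree at most $K$.
* **Second kind:** $\mathcal I=[a,b]$ with $b\ge2q^2a>0$. The grid is the union of $G^-=\{aq/i\}$ and $G^+=\{bi/q\}$, and $Z=\{\lambda:a/4<|\lambda|<4b\}$. Here $\mathcal L=\operatorname{span}\{\lambda^j:|j|\le K\}$.

All blocks of one kind have the same $\mathcal L$.

**Lemma 5.1:** (i) Every $L\in\mathcal L$ satisfies $\max_{\mathcal I}|L|\le20\max_G|L|$.

(ii) For each finite positive measure $\nu$ on $\mathcal I$ there is a signed measure $\sigma$ on $G$, of total variation at most $27\nu(\mathcal I)$, with $\int L\,d\sigma=\int L\,d\nu$ for all $L\in\mathcal L$. For the second kind we may also require $\sigma(G^-)=\sigma(G^+)$.

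(iii) Let $r$ be a quotient of real polynomials of degree at most $d\le K$. Suppose the zeros of the denominator are real and outside $Z$. Then some $L\in\mathcal L$ satisfies

$$\max_{\mathcal I}|r-L|\le40\cdot33^d\,2^{-K}\max_G|r|.$$

**Proof:** Write $|A|_\infty$ for the maximum modulus on $[0,1]$ of a polynomial $A$ of degree at most $K$. Markov's inequality says $|A'|_\infty\le(q/2)|A|_\infty$, so

$$|A|_\infty\le2\max_{1\le i\le q}|A(i/q)|. \tag{5.1}$$

For the first kind this proves (i), and (ii) follows by the Hahn–Banach theorem.

For the second kind, write $L=A(a/\lambda)+Q(\lambda/b)$ with polynomials $A,Q$ and $Q(0)=0$. For real $t$ let $\Gamma=\max_G|L+t\mathbf 1_{G^+}|$. On $G^-$ we have $\lambda/b\le1/(2q)$, so $|Q(\lambda/b)|\le|Q|_\infty/4$. Likewise $|A(a/\lambda)-A(0)|\le|A|_\infty/4$ on $G^+$. Thus (5.1) gives

$$|A|_\infty\le2\Gamma+\tfrac12|Q|_\infty,\qquad|Q+A(0)+t|_\infty\le2\Gamma+\tfrac12|A|_\infty.$$

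Evaluating the second polynomial at 0 shows that $|A(0)+t|$ obeys the second bound too. Hence $|Q|_\infty\le4\Gamma+|A|_\infty$, and so

$$|A|_\infty\le8\Gamma,\qquad|Q|_\infty\le12\Gamma,\qquad|t|\le14\Gamma. \tag{5.2}$$

Taking $t=0$ proves (i). By (5.2), the functional

$$(L+t\mathbf 1_{G^+})|_G\longmapsto\int L\,d\nu+\tfrac12t\,\nu(\mathcal I)$$

is well defined and has norm at most $27\nu(\mathcal I)$. A Hahn–Banach extension is a measure $\sigma$ with $\sigma(G)=\nu(\mathcal I)$ and $\sigma(G^+)=\nu(\mathcal I)/2$. This proves (ii).

For (iii), let $\Omega$ be the complex disc $|\lambda-a|\le2\ell$ for the first kind, and the annulus $a/2\le|\lambda|\le2b$ for the second. Write $r=L_0/E$, where $L_0\in\mathcal L$ involves powers of absolute value at most $d$, and $E$ has one factor for each zero $\zeta$ of the denominator. For the first kind the factor is $1-(\lambda-a)/(\zeta-a)$. For the second it is $1-\zeta/\lambda$ if $|\zeta|\le a/4$, and $1-\lambda/\zeta$ if $|\zeta|\ge4b$. Every factor has modulus in $[\frac12,\frac32]$ on $\Omega$.

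By Bernstein's growth inequality, a polynomial of degree at most $d$ bounded by 1 on $[0,1]$ is bounded by $11^d$ on the disc of radius 2 about 0. With (5.1) or (5.2), this gives

$$\max_\Omega|r|\le2^d\cdot20\cdot11^d\max_G|L_0|\le20\cdot33^d\max_G|r|.$$

Truncate the Taylor series of $r$ about $a$ (first kind) or its Laurent series (second kind) at degree $K$. Cauchy's estimates bound the error on $\mathcal I$ by $2\cdot2^{-K}\max_\Omega|r|$. ■

Now take a complete $B$-ary tree of depth $F+1$. Give each internal node $v$ a block $(\mathcal I_v,G_v,Z_v,\mathcal L)$, all of the same kind. Give each leaf $\omega$ a point $x_\omega$ and an interval $Z_\omega$, also called its zone. We require that

* the interval $\mathcal I_w$ or point $x_w$ of a child $w$ lies in the interval $\mathcal I_v$ of its parent;
* the zone of an internal child lies in the zone of its parent;
* the zones of siblings are disjoint.

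Put $M_j=(60B)^{F+1-j}$ and $M=M_0$. Working up from the leaves, we define a positive measure $\nu_v$ of mass $M_j$ for each node $v$ at depth $j$. At a leaf it is the unit mass at $x_\omega$. At an internal node $v$, apply Lemma 5.1(ii) to the measure $\nu_w$ of each child $w$, obtaining $\sigma_w$ on $G_v$. Choose $\nu_v$ on $G_v$ to dominate the uniform probability measure plus $\sum_w|\sigma_w|$. This requires mass at most $1+27BM_{j+1}\le M_j/2$, so for the second kind we can also arrange $\nu_v(G_v^-)=\nu_v(G_v^+)$.

For a leaf $\omega$ with path $v_0,\dots,v_{F+1}=\omega$ from the root, define

$$\mu_\omega=\nu_\omega+\sum_{i=0}^{F}(\nu_{v_i}-\sigma_{v_{i+1}}). \tag{5.3}$$

Each parenthesis is a positive measure that gives weight at least $1/(2q)$ to every point of its grid. The sum of $\nu_\omega$ and the terms with $i\ge j$ is supported in $\mathcal I_{v_j}$. By telescoping, it has the same integrals on $\mathcal L$ as $\nu_{v_j}$, whichever leaf below $v_j$ was chosen. In particular its mass is $M_j$.

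Let $J\ge1$ be an integer and let $0<\tau<1$. With a sufficiently large absolute constant $C_0$, take

$$K=\bigl\lceil C_0\bigl((F+1)J+\log(M/\tau)\bigr)\bigr\rceil,\qquad m=\lceil K/\tau\rceil^{22}. \tag{5.4}$$

Multiply the weights in (5.3) by $m$. In the $i$-th parenthesis, round each weight up or down so as to preserve their sum, in a way that depends only on $v_{i+1}$. Use the results as the eigenvalue multiplicities of a diagonal matrix $\Lambda_\omega$ of order $mM$. Its entries form at most $9K^3$ groups of equal numbers, each of size at least $m_0=m/(16K^2)$. Finally, let

$$H_\omega=U\Lambda_\omega U^T,$$

where $U$ is a uniformly distributed orthogonal matrix. In the next two lemmas, the algorithm's only information about $H_\omega$ comes from its operations.

**Lemma 5.2:** Let $\omega,\omega'$ be leaves below an internal node $v$. Stop an $(F,J)$-algorithm as soon as it names a shift $\alpha$ with $-\alpha\in Z_v$. The records of its stopped runs on $H_\omega$ and $H_{\omega'}$, including that last shift, have distributions within $\tau$ in total variation.

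**Proof:** Write $\Lambda=\Lambda_\omega$ and $\Lambda'=\Lambda_{\omega'}$. These matrices have the same order, and their spectra differ only within $\mathcal I_v$. Hence the inertia reported for any shift with $-\alpha\notin Z_v$ is the same for both.

*Comparison of traces.* Fix at most $F$ such shifts. Every available vector operation applies a function of the matrix, namely $\lambda$, $(\lambda+\alpha)^{-1}$, or the indicator of $\lambda+\alpha<0$. Let $\mathcal R$ be the span of the products of at most $2J$ of these functions, and put $\|r\|_\Lambda^2=\operatorname{tr}r(\Lambda)^2$.

Let $f=r$ or $f=r^2$, where $r\in\mathcal R$, and put $\Gamma=\max_{G_v}|f|$. The indicators are constant on $\mathcal I_v$, so Lemma 5.1(iii) applies there with $d=4J(F+1)$. By (5.4), it gives an $L\in\mathcal L$ with $|f-L|\le\Gamma/(mM)$ on $\mathcal I_v$. Lemma 5.1(i) then gives $|f|\le41\Gamma$ on $\mathcal I_v$.

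The measure $\mu_\omega-\mu_{\omega'}$ is supported in $\mathcal I_v$, annihilates $\mathcal L$, and has total variation at most $2M$. So $m|\int f\,d(\mu_\omega-\mu_{\omega'})|\le2\Gamma$. Rounding is identical at the levels above $v$, and at the other levels it contributes at most $18K^3\cdot41\Gamma$. Since $\max_{G_v}|r|\le\|r\|_\Lambda/\sqrt{m_0}$, we obtain

$$|\operatorname{tr}r(\Lambda)-\operatorname{tr}r(\Lambda')|\le\eta\|r\|_\Lambda,\qquad\bigl|\|r\|_\Lambda^2-\|r\|_{\Lambda'}^2\bigr|\le\eta\|r\|_\Lambda^2, \tag{5.5}$$

where $\eta=CK^4/\sqrt m\le\frac12$. These bounds are uniform over the choice of shifts.

*Reduction to inner products.* We generate $U$ only as it is needed, as in [Lu21]. At any moment $U$ is known as an isometry from a subspace $\tilde V$ onto a subspace $V$. Conditionally on the past, it is a uniformly distributed isometry between their orthogonal complements.

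To compute $Uf(\Lambda)U^Ty$, first apply $U^T$ to $y$. If $y\notin V$, its new direction must be sent to a uniform unit vector in $\tilde V^\perp$. We obtain one by projecting a fresh standard Gaussian vector $z_a$ on $\tilde V^\perp$ and normalizing. Next apply $f(\Lambda)$, and then $U$. If the result of applying $f(\Lambda)$ has a new direction, $U$ sends that direction to a fresh uniform unit vector in $V^\perp$. Both subspaces are enlarged after each extension.

In this process $\tilde V$ is spanned by at most $2J$ vectors of the form $\sum_{a\le J}r_a(\Lambda)z_a$. Each $r_a$ is a known combination of products of at most $J$ of the available functions. A simulator can keep these vectors as formal expressions; it needs only their inner products. It can therefore reproduce the run from at most $4J^4$ adaptive requests for numbers

$$Y_{ab}(r)=z_a^Tr(\Lambda)z_b=\sum_i r(\lambda^{(i)})\,(W_i)_{ab},\qquad a\le b,\quad r\in\mathcal R. \tag{5.6}$$

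Here group $i$ has eigenvalue $\lambda^{(i)}$ and size $m_i$. The matrices $W_i$ are independent, and $W_i$ is the Gram matrix of $J$ standard Gaussian vectors in $\mathbb R^{m_i}$. The simulator's rules are the same for $\Lambda$ and $\Lambda'$. We let it halt if it ever receives inconsistent inner products.

*Passage to Gaussian answers.* We use three standard total variation bounds. The distance from $N(0,\Sigma)$ to $N(0,I)$ is at most $C\|\Sigma-I\|_{\rm Frob}$, and that from $N(t,\sigma^2)$ to $N(0,1)$ is at most $C(|t|+|\sigma^2-1|)$ [DevMR18]. The distance from $\chi^2_k$ to $N(k,2k)$ is at most $C/\sqrt k$ [SirM62].

Reveal the upper triangle of $W_i$ column by column. Given its leading submatrix $W'$ of order $a-1$, the next off-diagonal column $x$ has law $N(0,W')$. The next diagonal entry is $x^T(W')^{-1}x$ plus an independent $\chi^2_{m_i-a+1}$ variable. Moreover,

$$\mathbb E\|W'/m_i-I\|_{\rm Frob}\le J/\sqrt{m_i},\qquad\mathbb E\,x^T(W')^{-1}x\le J.$$

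Summing the expected conditional distances over the columns shows that $W_i$ is within $CJ^2/\sqrt{m_i}$ of a symmetric Gaussian matrix. The latter has independent upper triangular entries, with law $N(m_i,2m_i)$ on the diagonal and $N(0,m_i)$ off it. (Sharper comparisons appear in [JiaL15] and [BubDER16].)

Making this replacement in every group of both spectra costs at most $CK^3J^2/\sqrt{m_0}$. The $Y_{ab}$ then become independent Gaussian processes, linear in $r$. For $a=b$, the mean is $\operatorname{tr}r(\Lambda)$ and the variance is $2\|r\|_\Lambda^2$. For $a<b$, the mean is 0 and the variance is $\|r\|_\Lambda^2$. The same holds with $\Lambda'$.

*Comparison of the Gaussian answers.* For each pair $(a,b)$, orthonormalize the successive requests with respect to $\|\cdot\|_\Lambda$. A remainder of norm zero also has norm zero for $\Lambda'$, by (5.5), so it carries no information and can be omitted. In both experiments, center and scale the remaining answers as one would under $\Lambda$. Under $\Lambda$, each new answer is then conditionally $N(0,1)$.

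Under $\Lambda'$, (5.5) shows that any fixed orthonormal list of requests has a mean vector of norm at most $\eta$ and a covariance matrix within $\eta$ of $I$ in operator norm. Each request is determined by the earlier answers and independent randomness, so the usual Gaussian conditioning formulas apply. Given the earlier standardized answers $\xi$ for the same pair, the new answer has variance in $[1-\eta,1+\eta]$ and mean at most $\eta+2\eta(\|\xi\|+\eta)$ in modulus.

The two conditional laws thus differ by at most $C\eta(1+\|\xi\|)$. Under $\Lambda$ we have $\mathbb E\|\xi\|\le2J^2$, and summing over the requests gives at most $C\eta J^6$. The total distance is therefore at most

$$C\eta J^6+CK^3J^2/\sqrt{m_0}\le CK^{10}/\sqrt m\le\tau.\quad■$$

**Lemma 5.3:** Let $\omega$ be a uniformly random leaf. The real number returned by any $(F,J)$-algorithm applied to $H_\omega$ lies outside $Z_\omega$ with probability at least

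$$(1-1/B)^{F+1}-2(F+1)\tau.$$

**Proof:** We may assume there are exactly $F$ shifts $\alpha_1,\dots,\alpha_F$. Put $y_j=-\alpha_j$, and let $y_{F+1}$ be the output. Let $p_j$ be the probability that $y_i\notin Z_{v_i}$ for all $1\le i\le j$, so that $p_0=1$.

Condition on $v_{j-1}=v$, and let $E$ be the event that $y_i\notin Z_{v_i}$ for all $1\le i<j$. The internal zones are nested, so on $E$ the run stopped as in Lemma 5.2 continues until it names $y_j$. For the children $w$ of $v$, the events $E_w=E\cap\{y_j\in Z_w\}$ are disjoint.

Fix one leaf $\omega'$ below $v$, and write $\Pr'$ for probabilities on $H_{\omega'}$. Two applications of Lemma 5.2 give

$$\Pr(E_{v_j}\mid v)\le\frac1B\sum_w{\Pr}'(E_w)+\tau\le\frac1B{\Pr}'(E)+\tau\le\frac1B\Pr(E\mid v)+2\tau.$$

Hence $p_j\ge(1-1/B)p_{j-1}-2\tau$, and the claim follows by induction. ■

## 6. Optimality of the Two Algorithms

Blocks of the first kind hide the least eigenvalue.

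**Theorem 6.1:** Let $n\ge\epsilon^{-C}$. Suppose an $(F,S)$-algorithm finds an $\epsilon$-step with probability at least $1/2$ on every problem of order $n$ satisfying (1.2). Then

$$S+1\ge c\,(F+1)^{-3}\epsilon^{-1/(2F+2)}. \tag{6.1}$$

The same holds if success is required only when $\|g\|=1$ and $H+\alpha^*I$ is singular.

**Proof:** Suppose (6.1) fails. Take $B=4(F+1)$, $J=S+1$, and $\tau=1/(10(F+1))$. Then (5.4) gives $K\le C(F+1)^2(S+1)$. If $c$ is small enough,

$$\epsilon\le\ell^*:=(10Bq)^{-(F+1)}=\bigl(160(F+1)K^2\bigr)^{-(F+1)}.$$

In particular $K$, $M$, and $1/\tau$ are at most $1/\epsilon$, so $mM<\epsilon^{-C}\le n$.

Use blocks of the first kind with root interval $[-1,0]$. Give $[a,a+\ell]$ children of length $\ell'=\ell/(10Bq)$, with left endpoints $a+10i\ell'$ for $0\le i<B$. For a leaf, take $x_\omega$ to be this left endpoint. The internal zones are nested, and those of siblings are disjoint. Since $x_\omega$ lies to the left of every ancestor's grid, it is the least eigenvalue of $H_\omega$. It lies in $[-1,-\frac34]$.

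Let $H=H_\omega\oplus I$ have order $n$, and let $g$ be a fixed unit vector in the second summand. Each operation on $H$ can be simulated by one on $H_\omega$. By Theorem 2.1, an OLC step is $-g/(1-x_\omega)$ plus the multiple of a least eigenvector that makes the norm 1. Thus $\alpha^*=-x_\omega$, the matrix $H+\alpha^*I$ is singular, and

$$\varphi^*=\chi(x_\omega),\qquad\chi(x)=\frac x2-\frac1{2(1-x)}.$$

On $[-1,-\frac34]$ we have $\chi'>\frac13$, and sibling leaves are at least $10\ell^*$ apart. So their zones $Z_\omega=[\chi(x_\omega),\chi(x_\omega)+\epsilon]$ are disjoint.

Run the algorithm, and use one more product to output $\varphi(s)$ for its step $s$. On success this number lies in $Z_\omega$. By Lemma 5.3 it lies outside with probability at least $\frac34-\frac15>\frac12$, a contradiction. ■

These problems have $|\varphi^*|\le1$, so (6.1) also applies to relative accuracy $\epsilon$ in the sense of [Gay79].

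For convex problems, blocks of the second kind hide the median eigenvalue.

**Theorem 6.2:** Let $n\ge\epsilon^{-C}$ and $N=2^{F+2}-2$. Suppose an $(F,S)$-algorithm finds an $\epsilon$-step with probability at least $1-2^{-F-2}$ on every problem of order $n$ satisfying (1.2) with $H$ positive definite. Then

$$S+\log(1/\epsilon)\ge c^{F+1}\epsilon^{-1/N}. \tag{6.2}$$

**Proof:** Suppose (6.2) fails. Take $B=2$, $J=S+2$, and $\tau=4^{-F-3}\epsilon$. Then $M=120^{F+1}$ and $K\le C(F+1)(S+\log(1/\epsilon))$. If $c$ is small enough,

$$\epsilon\le(144MK)^{-N}. \tag{6.3}$$

Again $mM<\epsilon^{-C}\le n$.

Use blocks of the second kind with root interval $[a_0,\frac12]$, where $a_0=8(72Mq)^{-2^{F+1}}$. At depths less than $F$, give $[a,b]$ the children

$$[a,\sqrt{ab}/4]\qquad\text{and}\qquad[4\sqrt{ab},b].$$

Their zones are disjoint and lie in that of the parent. Passing to a child replaces $16b/a$ by its square root, so at depth $F$ we have $b/a=324M^2q^2$. Give such a node two leaves, with points $5Maq$ and $36Maq$.

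Fix a unit vector $e$, and let $H=H_\omega$ and $g=-\sqrt2\,He$. To reach order $n$, append an identity matrix to $H$ and zeros to $g$; this does not change $\varphi^*$. One product supplies $g$, and one more evaluates

$$\psi(s)=2\varphi(s)+2e^THe=(s-\sqrt2e)^TH(s-\sqrt2e)$$

at the step returned. We take this number as the output.

Let $\pi$ be the spectral probability measure of $H$ at $e$. Lagrangian duality, which is exact by Theorem 2.1, gives $\psi(s^*)=\Psi(\pi)$, where

$$\Psi(\mu)=\max_{0\le\alpha\le1}\int h(\lambda,\alpha)\,d\mu(\lambda),\qquad h(\lambda,\alpha)=\frac{\alpha(\lambda-\alpha)}{\lambda+\alpha}.$$

Larger $\alpha$ may be ignored because they make the integrand negative.

The weight that $\pi$ gives to a group of size $m_i$ has a beta distribution, with mean $m_i/(mM)$ and variance at most $1/(mM)$. Allowing for rounding, the total variation norm of $\pi-\mu_\omega/M$ has expectation at most $18K^3/\sqrt m\le\tau^2$. It therefore exceeds $\tau$ with probability at most $\tau$. Since $|h|\le1$, outside this event a successful run has its output in

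$$Z_\omega=\{y:|y-\Psi(\mu_\omega)/M|\le3\epsilon\}.$$

It remains to check that these zones are disjoint for the two leaves below $[a,b]$. In (5.3), the grids $G^-$ together carry mass $(M-1)/2$, at points no greater than $aq$. The grids $G^+$ carry the same mass, at points no less than $b/q$. On the two sets of points we use, respectively,

$$-\alpha\le h\le-\alpha+2\lambda\qquad\text{and}\qquad\alpha-2\alpha^2/\lambda\le h\le\alpha.$$

The terms $\pm\alpha$ cancel, leaving

$$h(x_\omega,\alpha)-M\alpha^2q/b\le\int h\,d\mu_\omega\le h(x_\omega,\alpha)+Maq.$$

We have $h(x,\alpha)\le x/5$ for all $\alpha\ge0$, and $h(x,x/2)=x/6$. Hence the first leaf has $\Psi(\mu_\omega)\le2Maq$, while the second has

$$\Psi(\mu_\omega)\ge6Maq-324M^3a^2q^3/b=5Maq.$$

The centers of their zones thus differ by at least

$$3a_0q=24\,(72M)^{-2^{F+1}}(2K)^{-N}\ge24\epsilon,$$

by (6.3) and $2^{F+1}\le N$. So the zones are disjoint.

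Lemma 5.3 now shows that the algorithm fails with probability at least $2^{-F-1}-(2F+3)\tau>2^{-F-2}$, a contradiction. ■

Table I lists the first few optimal exponents.

| Factorizations $F$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| General $H$ | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |
| Positive semidefinite $H$ | 1/2 | 1/6 | 1/14 | 1/30 | 1/62 |

*Table I: The power of $1/\epsilon$ in the number of vector operations*

We may also fix the number of vector operations and ask for the fewest factorizations.

**Corollary 6.3:** Let $n\ge\epsilon^{-C}$ and $\log^C(n/\epsilon)\le S\le1/\epsilon$, with $C$ sufficiently large, and put $\rho=\log(1/\epsilon)/\log S$. Among $(F,S)$-algorithms for problems satisfying (1.2), let $F_1$ be the least $F$ that permits success probability $1/2$ for every $H$. Let $F_2$ be the least $F$ that permits deterministic success for every positive semidefinite $H$. Then

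$$\rho/4\le F_1+1\le\lceil\rho\rceil,\qquad\log_2\rho-3\le F_2\le\lceil\log_2\rho\rceil.$$

**Proof:** At the stated upper values of $F$, the powers of $1/\epsilon$ in (1.3) and (1.4) are at most $\sqrt S$. With $p=\frac12$, so are the remaining factors. Below the stated lower values, the powers of $1/\epsilon$ in (6.1) and (6.2) exceed $S^2$. There $(F+1)^3$ and $c^{-F-1}$, respectively, are bounded by fixed powers of $\log(1/\epsilon)$. For large $C$ this contradicts those inequalities. ■

For example, let $n$ be a sufficiently large fixed power of $1/\epsilon$, and let $S$ be a sufficiently large fixed power of $\log(1/\epsilon)$. Then the special case requires on the order of $\log(1/\epsilon)/\log\log(1/\epsilon)$ factorizations, and that many suffice. Convex problems require only the binary logarithm of this number, to within an additive constant.

For fixed $F$, our upper and lower bounds on $S$ still differ by a logarithmic factor. The lower bounds do not address small $n$ or methods that inspect the entries of the factors, and we have not studied rounding errors.
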